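# SHARP BOUNDS ON THE NUMBER OF SECURITIES NEEDED FOR NEARLY EFFICIENT INVESTMENT EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price-taking agents invest in $n$ technologies, evaluate their costs by coherent risk measures, and hedge with securities whose payoffs are fixed functions of the scenario. We determine how many securities are needed, in the worst case, to bring *every* equilibrium within $\varepsilon$ of the welfare optimum. Suppose that costs are convex, that capacity is bounded, that rents are $L$-Lipschitz in capacity, and that the risk sets intersect and have densities bounded above and away from zero. For fixed $n$, fixed bounds, and a fixed number $N\ge n$ of investors, the answer is of order $(L/\varepsilon)^{n/2}$. The upper bound does not depend on the number of scenarios. If each investor builds one technology at a deterministic cost and some agent is risk neutral, the order falls to $(L/\varepsilon)^{(n-1)/2}$ for $n\ge2$, and two securities give exact efficiency for $n=1$. The lower bounds use mean-CVaR preferences and hold even if the market designer knows all the data. Without a bound on $L$, completeness cannot be weakened at all: for every finite number of scenarios there is a two-technology power market in which every incomplete set of such securities leaves an inefficient equilibrium.

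**Key words.** risky design equilibrium, incomplete market, security design, coherent risk measure, first welfare theorem

**AMS subject classifications.** 91B30, 91B50, 90C15, 41A46

## 1. Introduction

We consider $N$ investors and one consumer. Investor $i$ chooses capacities $x_i\in X_i\subset\mathbb R^n_+$ in $n$ technologies at a possibly uncertain cost $I_i(x_i)$. Total capacity is $y=\sum_i x_i$. Once the scenario $\omega$ is known, a spot market operates this capacity at a cost $G_\omega(y)$, which includes unserved demand, and pays the marginal rents $\pi_\omega(y)=-\nabla G_\omega(y)$. The risky costs of the investors and of the consumer, who is agent $N+1$, are

$$\Xi_i=I_i(x_i)-\pi(y)\cdot x_i,\qquad \Xi_{N+1}=G(y)+\pi(y)\cdot y. \tag{1}$$

They lie in a space $\mathcal Z$ of random variables and add up to $\Gamma(x):=\sum_iI_i(x_i)+G(y)$.

Agent $i$ uses a coherent risk measure (CRM) $r_i(Z)=\max_{\Pi\in\mathcal D_i}\mathbb E_\Pi[Z]$ with risk set $\mathcal D_i$. A *market* is a closed subspace $\mathcal W\subset\mathcal Z$, and its dimension is the number of securities. Taking as given the rents $\pi(y)$ and a linear price of risk $P^r$ on $\mathcal W$, investor $i$ solves

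$$\min_{x_i,W_i}\ P^r[W_i]+r_i(\Xi_i-W_i)\quad\text{subject to}\quad x_i\in X_i,\ W_i\in\mathcal W. \tag{2}$$

The consumer solves the same problem in $W_{N+1}$ alone.

**Definition 1.** *A $\mathcal W$-equilibrium consists of $P^r$ and solutions of the agents' problems such that $y=\sum_i x_i$ and the trades are balanced, $\sum_iW_i=0$. Its cost is $S=\sum_{i=1}^{N+1}r_i(\Xi_i-W_i)$.*

This is the price-taking form of the incomplete risky design equilibrium of Ralph and Smeers [18]. Their main theorem concerns the complete market $\mathcal W=\mathcal Z$, where all agents act as if risk neutral under one endogenous density in the system risk set $\mathcal D_0=\bigcap_i\mathcal D_i$. They leave Pareto optimality for further research. We take up that question under price taking, so that any inefficiency is due to missing securities and none to market power. Put

$$J(x)=\max_{\Pi\in\mathcal D_0}\mathbb E_\Pi[\Gamma(x)],\qquad J^*=\min_xJ(x).$$

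Every equilibrium satisfies $S\ge J(x)\ge J^*$.

**Definition 2.** *The loss of an equilibrium is $S-J^*$. A market $\mathcal W$ is $\varepsilon$-efficient if every $\mathcal W$-equilibrium has loss at most $\varepsilon$.*

Since cash is transferable, zero loss means Pareto optimality. The complete market is $0$-efficient, but with $K$ scenarios it needs $K-1$ securities besides cash. One efficient equilibrium can be preserved by listing only the $N$ independent trades that it uses. Those securities, however, hedge the rents that arise at the optimal capacity. At another capacity the rents are different and poorly hedged, investors discount them, and the discount can sustain that other capacity. We ask how many securities it takes to exclude all such outcomes.

Our main result answers this question for convex economies with $L$-Lipschitz rents and densities bounded above and away from zero. The assumptions are listed in section 2.1. For a fixed number $N\ge n$ of investors, the worst-case number of securities is of order

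$$(L/\varepsilon)^{n/2};$$

see Theorem 1 in section 3. The size of an adequate market is thus governed by the number of technologies, and it stays bounded as the number of scenarios grows.

The endogeneity of the probability density shows up in the exponent. Suppose that each investor builds one technology at a deterministic cost, as in the example that attains the exponent $n/2$. If some agent is also risk neutral, the price of risk is exogenous, and for $n\ge2$ the sharp order becomes

$$(L/\varepsilon)^{(n-1)/2};$$

see Theorem 2 in section 4. For $n=1$, two securities then give exact efficiency, whereas order $\sqrt{L/\varepsilon}$ can be needed if all agents are risk averse.

Section 5 shows that, when $L$ is allowed to grow with $K$, a single missing security can cause an arbitrarily large relative loss, whichever security it is.

### 1.1. Motivation and related literature

Risk averse capacity equilibria are used to study restructured power systems [7]. Under complete risk trading, competitive equilibria correspond to risk averse planning [17, 18]. Without it, equilibria can be multiple [1, 8], and the benefit of particular contracts has been assessed numerically [13]. I know of no earlier general bounds on the number of securities that controls the loss in all investment equilibria.

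The closest work is by Khajepour, Pritchard, Ralph, and Zakeri [12]. For *fixed* risky endowments they show that welfare improves as a market is refined, and they prove limit theorems. In that setting, listing the optimal trades already makes every equilibrium efficient. Our lower bounds come from the feedback between investment and rents.

In general equilibrium theory, the count of one security per scenario goes back to Arrow [2]. Hart [10] showed that incomplete markets can have Pareto-ranked equilibria. Pennock and Wellman [16] and Hara [9] give conditions under which a smaller market does the work of a complete one. Our examples use self-fulfilling price risk, an idea familiar from sunspot equilibria [4], although our spot prices are uniquely determined by capacity and scenario.

Two techniques are borrowed. The covering arguments use Minty's parametrization of a monotone graph [15], in the spirit of Dudley's approximation of convex bodies [6]. Lemma 3 is a version of the principle, developed by Malykhin [14], that independent random variables resist low-dimensional approximation in $L_1$.

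Three limits on scope should be kept in mind. The bounds are worst-case, and the examples depend on $\varepsilon$. The markets that attain the upper bounds are built from the data of the economy. Finally, payoffs are fixed random variables as in [18, section 4], so the lower bounds do not cover contracts indexed to endogenous spot prices.

### 1.2. Notation

Let $(\Omega,\mathcal F,\mu)$ be a probability space and $\mathcal Z=L_1(\mu)$, with norm $\|\cdot\|$. Distances between random variables refer to this norm. Densities are relative to $\mu$, so $\mathbb E_\Pi[Z]=\mathbb E[\Pi Z]$. An agent is *risk neutral* if $r_i=\mathbb E$. We write $\mathcal W^+$ for the span of $\mathcal W$ and the constants.

In $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, $e_k$ are the unit vectors, and $\mathbf 1$ is the vector of ones. Recall [19] that

$$\mathrm{CVaR}_\alpha(Z)=\max\{\mathbb E[QZ]:0\le Q\le1/\alpha,\ \mathbb EQ=1\}=\min_t\{t+\mathbb E(Z-t)_+/\alpha\}.$$

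A *mean-CVaR* measure is $r_{\lambda,\alpha}=(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\alpha$.

## 2. A toolbox for incomplete risk markets

### 2.1. Modeling assumptions

An economy is *$(L,\kappa)$-regular*, where $L>0$ and $\kappa>1$, if it satisfies the following.

**Risk assumptions.**
1. The closed convex risk sets $\mathcal D_i$ have a common point.
2. Every $\Pi\in\mathcal D_i$ satisfies $\kappa^{-1}\le\Pi\le\kappa$.

**Convexity assumptions.**
1. Each $X_i$ is nonempty, compact, and convex. Units are such that $\mathbf 1\cdot y\le1$ on $Y:=\sum_iX_i$.
2. Each $I_i:X_i\to\mathcal Z$ is continuous, and convex in every scenario.

**Smoothness assumption.** $G$ maps $\mathbb R^n$ to $\mathcal Z$, and every $G_\omega$ is convex with an $L$-Lipschitz gradient.

A large $L$ corresponds to inelastic demand. We call investor $i$ *specialized* if $X_i=[0,b_i]e_{k(i)}$ and $I_i$ is deterministic. In that case we identify $x_i$ with a scalar. Throughout, $x^*$ minimizes $J$ and $y^*=\sum_ix_i^*$.

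Put $F=\mathbb E\,G$ and define

$$\beta(y',y)=G(y')-G(y)-\nabla G(y)\cdot(y'-y)\ge0,\qquad B=\mathbb E\beta,$$

$$d(y,y')=\mathbb E|\pi(y)-\pi(y')|,\qquad \operatorname{err}(y)=\max_k\operatorname{dist}(\pi_k(y),\mathcal W).$$

Then $d$ is a pseudometric, and $d\le2L$ on $Y$. If $\mathcal W$ contains the $n$ rents at $y'$, then $\operatorname{err}(y)\le d(y,y')$. Direct expansion gives

$$\beta(y'',y)=\beta(y'',y')+\beta(y',y)+(\nabla G(y')-\nabla G(y))\cdot(y''-y'). \tag{3}$$

Cocoercivity of Lipschitz gradients of convex functions [3, Chapter 18] and Jensen's inequality give

$$d(y,y')^2\le L\,(\nabla F(y)-\nabla F(y'))\cdot(y-y'). \tag{4}$$

### 2.2. A welfare inequality

A *plan* is a feasible design $\hat x$, with total $\hat y$, together with balanced trades $\hat W_i\in\mathcal Z$. Its cost $\hat S$ is computed as in Definition 1, at the rents $\pi(\hat y)$. For given $\hat x$, the infimum of $\hat S$ is $J(\hat x)$. Indeed, the inf-convolution of the $r_i$ is finite, convex, and continuous, and its conjugate is the indicator of $\mathcal D_0$; compare [18, Theorem 4].

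A market *supports* the plan if it contains the trades $\hat W_i$ and the rents $\pi_k(\hat y)$. This takes at most $N+n$ securities.

**Lemma 1.** *In an $(L,\kappa)$-regular economy, if $\mathcal W$ supports a plan, then every $\mathcal W$-equilibrium satisfies*

$$S+\kappa^{-1}B(\hat y,y)\le\hat S+2\kappa\operatorname{err}(y).$$

*Proof.* Take $U\in\mathcal W^n$ and put $R=\pi(y)-U$. Investor $i$ could choose $\hat x_i$ and the trade $\hat W_i-\hat x_i\cdot(U-\pi(\hat y))$. The consumer could choose $\hat W_{N+1}+\hat y\cdot(U-\pi(\hat y))$. These trades are balanced, so their prices add up to zero.

At the rents $\pi(y)$, the resulting hedged costs exceed those of the plan by $-\hat x_i\cdot R$ for investor $i$, and by $\hat y\cdot R-\beta(\hat y,y)$ for the consumer. Add the agents' optimality inequalities and use the density bounds and $\mathbf 1\cdot\hat y\le1$. This gives

$$S\le\hat S+2\kappa\max_k\|R_k\|-\kappa^{-1}B(\hat y,y).$$

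Take the infimum over $U$. ∎

For $\mathcal W=\mathcal Z$ we may take $R=0$ and discard $\beta$ by monotonicity. This recovers $0$-efficiency of the complete market, with no need for the density bounds or the normalization of $Y$.

### 2.3. Constructing equilibria

Our examples are *elementary* economies. This means that $\Omega$ is finite, all agents use mean-CVaR measures (possibly $\mathbb E$), $N=n$, and investor $k$ is specialized in technology $k$ with linear cost $c_ky_k$.

Let $\mathcal M$ be the polytope of lists $\Pi_\uparrow=(\Pi_i)\in\prod_i\mathcal D_i$ whose expectations agree on $\mathcal W$. It contains $(1,\dots,1)$. Linear programming duality gives, for any $Z_i$,

$$\min\Big\{\sum_ir_i(Z_i-W_i):W_i\in\mathcal W,\ \sum_iW_i=0\Big\}=\max_{\Pi_\uparrow\in\mathcal M}\sum_i\mathbb E_{\Pi_i}[Z_i]. \tag{5}$$

The next lemma localizes the fixed point argument of [18, Theorem 12].

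**Lemma 2.** *In an elementary economy, let $Y'\subset Y$ be nonempty, compact, and convex. There are $y\in Y'$ and a maximizer $\Pi_\uparrow$ in (5), for the costs $Z_i=\Xi_i$ at $y$, such that the vector $g$ with $g_k=c_k-\mathbb E_{\Pi_k}[\pi_k(y)]$ satisfies*

$$g\cdot(y'-y)\ge0\quad\text{for all }y'\in Y'.$$

*If $Y'=Y$ or $g=0$, then $y$ is the capacity of a $\mathcal W$-equilibrium.*

*Proof.* Apply Kakutani's theorem on $Y'\times\mathcal M$ to the map that minimizes $g\cdot y'$ over $Y'$ and maximizes the right side of (5) over $\mathcal M$.

At a fixed point, let $(W_i)$ solve the left side of (5), and let $P^r$ be the common restriction of the $\mathbb E_{\Pi_i}$ to $\mathcal W$. Equality in (5) forces $r_i(\Xi_i-W_i)=\mathbb E_{\Pi_i}[\Xi_i-W_i]$ for each $i$. So agent $i$'s objective equals $\mathbb E_{\Pi_i}[\Xi_i]$, and no other trade lowers it. With any capacity $s$ and any trade, investor $k$'s objective is at least $sg_k$. If $Y'=Y$ or $g=0$, this is at least its current value $y_kg_k$. ∎

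### 2.4. Few securities cannot hedge many independent risks

Let $\tau(v)=\max(-1,\min(v,1))$.

**Lemma 3.** *For every $\delta>0$ there is $\theta>0$ with the following property. Let $U_1,\dots,U_M$ be independent, with $\mathbb EU_j=0$ and $|U_j|\le1$. If $M\ge1/\theta$ and $\dim\mathcal W\le\theta M$, then*

$$\frac1M\sum_{j=1}^M\ \sup_{W\in\mathcal W^+}\mathbb E[U_j\tau(W)]\le\delta.$$

The proof is in the appendix. Each supremum is nonnegative. Hence, given a fixed number of such families $(U_j)$ and a smaller $\theta$, there is a single index $j$ at which the suprema of all the families are at most $\delta$.

## 3. Market size under endogenous probabilities

**Theorem 1.** *Let $n\ge1$ and $\kappa>1$. There are $c,C>0$, depending only on $n$ and $\kappa$, such that the following hold for $0<\varepsilon\le L$.*

1. *Every $(L,\kappa)$-regular economy has a market $\mathcal W_\varepsilon$ with*
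$$\dim\mathcal W_\varepsilon\le C\big[(L/\varepsilon)^{n/2}+N\log(2L/\varepsilon)\big]$$
*such that every market containing $\mathcal W_\varepsilon$ is $\varepsilon$-efficient.*
2. *If $\varepsilon\le cL$, there is an elementary $(L,\kappa)$-regular economy, with the same risk measure for all agents, in which every market of dimension at most $c(L/\varepsilon)^{n/2}$ has an equilibrium with loss greater than $\varepsilon$.*

*Remark 1.* Part 1 does not rely on an absence of equilibria. If the complete market has an equilibrium, add its trades to $\mathcal W_\varepsilon$. It is then an equilibrium of the enlarged market. Part 2 extends to $N>n$ by adding investors with $X_i=\{0\}$ and the consumer's risk measure. Both comments also apply to Theorem 2.

### 3.1. Designing the market

A uniform grid on which rents are approximated within $\varepsilon$ has order $(L/\varepsilon)^n$ points. We halve the exponent by hedging accurately only where an equilibrium can still lie.

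*Proof of Theorem 1, part 1.* Let $t$ run through $2\varepsilon,4\varepsilon,\dots$, up to the first value that is at least $8\kappa L$. For each $t$ the set

$$Y_t=\Big\{\sum_ix_i:J(x)\le J^*+t\Big\}$$

is compact and convex. John's theorem [11], applied in its affine hull, gives a point $\hat y$ and a matrix $A$ such that

$$\{\hat y+Au:|u|\le1\}\subset Y_t\subset\{\hat y+Au:|u|\le n\}.$$

Let $h=Au$ with $|u|\le1$. Choose designs $x^\pm$ with totals $\hat y\pm h$ and $J(x^\pm)\le J^*+t$. Then

$$\Gamma\Big(\frac{x^++x^-}2\Big)\le\frac{\Gamma(x^+)+\Gamma(x^-)}2-\frac{\beta(\hat y+h,\hat y)+\beta(\hat y-h,\hat y)}2.$$

Since $J\ge J^*$ at the midpoint, the lower density bound gives $B(\hat y+h,\hat y)\le2\kappa t$.

Put $Y'_t=\{y\in Y_t:B(\hat y,y)\le3\kappa t\}$. For $y\in Y_t'$, identity (3) and $B(\hat y+h,y)\ge0$ give

$$(\nabla F(y)-\nabla F(\hat y))\cdot h\le B(\hat y+h,\hat y)+B(\hat y,y)\le5\kappa t.$$

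Thus $v(y)=t^{-1}A^\top(\nabla F(y)-\nabla F(\hat y))$ has norm at most $5\kappa$. Write $y=\hat y+Au(y)$ with $|u(y)|\le n$, and set $z=u+v$. By (4), for $y,y'\in Y'_t$,

$$d(y,y')^2\le Lt\,(u(y)-u(y'))\cdot(v(y)-v(y'))\le\tfrac14Lt\,|z(y)-z(y')|^2.$$

The points $z(y)$ lie in a ball of radius $n+5\kappa$. Take a maximal subset of them with mutual distances at least $\sqrt{t/L}/(4\kappa)$. This yields a net of $O((L/t)^{n/2})$ points such that every $y\in Y_t'$ is within $d$-distance $t/(8\kappa)$ of the net.

Let $\mathcal W_\varepsilon$ be the smallest market that

- supports a plan with design $x^*$ and cost at most $J^*+\varepsilon/2$;
- supports, for each $t$, a plan with total $\hat y$ and cost at most $J^*+2t$;
- contains the rents at all net points.

There are $O(\log(2L/\varepsilon))$ plans, and the bounds on the net sizes form a geometric series. This gives the stated dimension.

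Consider an equilibrium of any market containing $\mathcal W_\varepsilon$. For the largest $t$, the bound $\operatorname{err}(y)\le d(y,y^*)\le2L$ gives

$$2\kappa\operatorname{err}(y)\le t/2. \tag{6}$$

Suppose (6) holds at a level $t\ge2\varepsilon$. Lemma 1 for the first plan gives $S\le J^*+t$, so $y\in Y_t$. Lemma 1 for the plan of level $t$ gives $B(\hat y,y)\le3\kappa t$, so $y\in Y'_t$. Hence $\operatorname{err}(y)\le t/(8\kappa)$, which is (6) at level $t/2$.

By induction, (6) holds with $t=\varepsilon$. A last application of Lemma 1 gives $S\le J^*+\varepsilon$. ∎

### 3.2. An economy that needs this many securities

We place order $\varepsilon^{-n/2}$ sites at distance of order $\sqrt\varepsilon$ from the optimum. Each site carries its own independent rent risk. Where that risk is unhedged, it tilts the endogenous probabilities so that investors are drawn back into the site.

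*Proof of Theorem 1, part 2.* By rescaling money we may take $L=1$. Fix $\lambda\in(0,1)$ with

$$1-\lambda\ge\kappa^{-1},\qquad 1+4n\lambda\le\kappa. \tag{7}$$

All agents use $r=r_{\lambda,1/(4n)}$. Put $\delta=1/(12n\sqrt n)$. We will choose small constants $\eta$ and then $a$, depending only on $n$ and $\kappa$, and let $\rho$ be sufficiently small. Constants in $O(\cdot)$ depend only on $n$ and $\kappa$.

We use the following inequality. If $\mu(\Omega')\ge2\alpha$, then

$$\mathrm{CVaR}_\alpha(Z)\ge\mathbb E[Z\mid\Omega']+\min_t\mathbb E\big[|Z-t|\bigm|\Omega'\big]. \tag{8}$$

To see this, maximize over the densities $1_{\Omega'}(1+U)/\mu(\Omega')$ with $|U|\le1$ and $\mathbb E[U\mid\Omega']=0$.

*Step 1: the economy.* Let $X_k=[0,1/n]e_k$, $c_k=1$, and $\bar y=\mathbf 1/(2n)$. Choose points $y^1,\dots,y^M$ with mutual distances at least $5\rho$ and

$$2a\sqrt\rho\le|y^j-\bar y|\le3a\sqrt\rho.$$

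We can have $M\ge c'\rho^{-n/2}$, where $c'>0$ depends on $n$ and $a$. A scenario consists of independent variables $\zeta,\xi_1,\dots,\xi_M$. Here $\zeta$ is uniform on $\{\pm e_1,\dots,\pm e_n\}$ and the $\xi_j$ are uniform signs.

For each value of $\zeta$, fix a smooth function $\psi_\zeta$ supported in $\{|u|\le2\}$ with

$$\psi_\zeta(u)=u_1(1+\zeta\cdot u)-\zeta_1u_1^2/2\quad\text{for }|u|\le1.$$

Then $\partial_1\psi_\zeta(u)=1+\zeta\cdot u$ on the unit ball. Let $C_0\ge1$ bound the norms of these functions, their gradients, and their Hessians.

Let $T=T_0\operatorname{diag}(\eta,1,\dots,1)$, where $T_0$ is orthogonal with first column $\mathbf 1/\sqrt n$. Put $b=\eta/(2C_0)$ and $\varphi=\sqrt\rho\,T^{-\top}\zeta$. Define $G(y)=\Gamma(y)-\mathbf 1\cdot y$, where

$$\Gamma(y)=\tfrac14|y-\bar y|^2+\varphi\cdot(y-\bar y)+b\eta\rho^2\sum_j\xi_j\,\psi_\zeta\big(T^{-1}(y-y^j)/\rho\big).$$

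The terms of the last sum have disjoint supports inside $\{a\sqrt\rho\le|y-\bar y|\le4a\sqrt\rho\}$. Each contributes a Hessian of norm at most $bC_0/\eta=1/2$. So $G_\omega$ is convex with a $1$-Lipschitz gradient.

We have $\Gamma(\bar y)=0$ and $\mathbb E\Gamma(y)=|y-\bar y|^2/4$. Hence $J^*=0$, and every equilibrium satisfies

$$S\ge|y-\bar y|^2/4. \tag{9}$$

Investor $k$'s cost is $\Xi_k=y_k\partial_k\Gamma(y)$.

Let $\dim\mathcal W\le\theta M$, with $\theta$ small. We will find an equilibrium with $S\ge a^2\rho/4$. Note that $|\xi_j-W|\ge1-\xi_j\tau(W)$. So Lemma 3, applied conditionally on each of the $2n$ values of $\zeta$, gives an index $j$ such that

$$\mathbb E\big[|\xi_j-W|\bigm|\zeta\big]\ge1-\delta\quad\text{for all }W\in\mathcal W^+. \tag{10}$$

*Step 2: we may assume that $\varphi$ is nearly traded.* Lemma 2 provides some equilibrium. If it has $S\ge a^2\rho/4$, we are done. Otherwise (9) gives $|y-\bar y|<a\sqrt\rho$. Then $\Xi_k$ equals $y_k\varphi_k$ plus a constant, and $y_k\ge1/(4n)$. Inequality (8) with $\Omega'=\Omega$ gives $S\ge\lambda\sum_k\operatorname{dist}(\Xi_k,\mathcal W^+)$. Therefore

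$$\operatorname{dist}(\varphi_k,\mathcal W^+)\le na^2\rho/\lambda\quad\text{for all }k. \tag{11}$$

*Step 3: the densities at site $j$.* Let $Y'=\{y^j+\rho Tu:|u|\le1\}$, which lies in $Y$. For $y\in Y'$ put

$$Z_u=(1+\zeta\cdot u)\xi_j,\qquad m_u=1+|u|_\infty\le2.$$

Then

$$\nabla\Gamma(y)=\tfrac12(y-\bar y)+\varphi+b\rho\big(Z_u\mathbf 1/\sqrt n+O(\eta)\big). \tag{12}$$

Set $\sigma=b\rho/(2n\sqrt n)$, $s_1=\dots=s_n=1$, and $s_{n+1}=-n$. We have $y_k=1/(2n)+O(a\sqrt\rho)$ and $\|\Gamma(y)\|=O(a\rho/\eta+\eta^2\rho^2)$. Also $\Xi_{n+1}=\Gamma(y)-\sum_{k\le n}\Xi_k$. Together with (11) and (12), this gives

$$\Xi_i=U_i+\sigma s_iZ_u+R_i,\qquad \sum_i\|R_i\|=\sigma\,O(\eta+a/\eta^2+\rho),$$

where $U_i\in\mathcal W^+$ and $\sum_iU_i=0$. Choose $\eta$, then $a\le\lambda/(8\sqrt n)$, then $\rho$ so small that $\kappa\sum_i\|R_i\|\le\lambda\delta\sigma$.

Fix a value of $\zeta$ that maximizes $\zeta\cdot u$, and let $\Omega'$ be the event that $\zeta$ takes this value. On $\Omega'$ we have $Z_u=m_u\xi_j$. For $W_i\in\mathcal W$, (8) and (10) give

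$$r(s_iZ_u-W_i)\ge\lambda|s_i|m_u(1-\delta)-(1-\lambda)\mathbb EW_i-\lambda\mathbb E[W_i\mid\Omega'].$$

Summing over balanced trades and using (5), we get

$$\max_{\mathcal M}\sum_is_i\mathbb E_{\Pi_i}[Z_u]\ge2n\lambda m_u(1-\delta).$$

Now let $\Pi_\uparrow$ maximize $\sum_i\mathbb E_{\Pi_i}[\Xi_i]$ over $\mathcal M$. The terms $U_i$ cancel on $\mathcal M$, so

$$\sum_is_i\mathbb E_{\Pi_i}[Z_u]\ge2n\lambda m_u(1-\delta)-2\lambda\delta.$$

The $i$th summand is at most $\lambda|s_i|m_u$. Writing $\Pi_1=1-\lambda+\lambda Q$, we deduce that $\mathbb E_Q[Z_u]\ge m_u-(4n+2)\delta$. Since $Z_u\le1+\zeta\cdot u$ and $\mathbb E\zeta=0$, for $|u|=1$ we obtain

$$\mathbb E_{\Pi_1}[\zeta\cdot u]\ge\lambda\big(|u|_\infty-(4n+2)\delta\big)\ge\frac{\lambda}{2\sqrt n}. \tag{13}$$

*Step 4: the site contains an equilibrium.* Take $y\in Y'$, $\Pi_\uparrow$, and $g$ from Lemma 2, so that $g_k=\mathbb E_{\Pi_k}[\partial_k\Gamma(y)]$. The densities agree on $\mathcal W^+$, so (11) and (12) give

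$$g=\tfrac12(y-\bar y)+\mathbb E_{\Pi_1}[\varphi]+O(\rho).$$

If $|u|=1$, then (13) yields

$$g\cdot Tu\ge\sqrt\rho\,\Big(\frac{\lambda}{2\sqrt n}-2a\Big)-O(\rho)>0.$$

This contradicts $g\cdot(y^j-y)\ge0$. Thus $y$ is interior to $Y'$, so $g=0$ and $y$ is an equilibrium capacity. By (9), $S\ge a^2\rho/4$.

Taking $\rho=8\varepsilon/a^2$ completes the proof. ∎

## 4. Market size under exogenous probabilities

**Theorem 2.** *Let $n\ge1$ and $\kappa>1$, and consider $(L,\kappa)$-regular economies in which all investors are specialized and some agent is risk neutral. There are $c,C>0$, depending only on $n$ and $\kappa$, such that the following hold for $0<\varepsilon\le L$.*

1. *Every such economy has a market of dimension at most $C(L/\varepsilon)^{(n-1)/2}$ such that every market containing it is $\varepsilon$-efficient. If $n=1$, every market containing $G(y^*)$ and $\pi(y^*)$ is $0$-efficient.*
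2. *If $n\ge2$ and $\varepsilon\le cL$, there is an elementary economy of this kind in which every market of dimension at most $c(L/\varepsilon)^{(n-1)/2}$ has an equilibrium with $J(x)>J^*+\varepsilon$.*

The loss in part 2 comes from building the wrong plants, so no later exchange of risk could recover it.

### 4.1. Hedged values

A risk neutral agent forces $\mathcal D_0=\{1\}$ and, in equilibrium, $P^r=\mathbb E$ on $\mathcal W$. The *hedged value* of a revenue $U$ to agent $i$ is then

$$v_i(U)=-\inf_{W\in\mathcal W}\{\mathbb EW+r_i(-U-W)\}. \tag{14}$$

It is monotone and commutes with adding constants. Using $r_i\ge\mathbb E$, and taking $W=-U'$, we get

$$\mathbb EU'+\min_{\Pi\in\mathcal D_i}\mathbb E_\Pi[U-U']\le v_i(U)\le\mathbb EU\quad\text{for }U'\in\mathcal W. \tag{15}$$

By positive homogeneity, the equilibrium capacity of a specialized investor solves

$$\min_{0\le s\le b_i}\ I_i(s)-s\,v_i(\pi_{k(i)}(y)). \tag{16}$$

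In an elementary economy with a risk neutral consumer, (16) is also sufficient for equilibrium. Indeed, (14) is then a bounded linear program, so optimal hedges exist, and the consumer is willing to take the other side of them.

### 4.2. Designing the market

Let $H(y)=\min\{\sum_iI_i(x_i):\sum_ix_i=y\}$, with $H=\infty$ outside $Y$. This function is closed, convex, and separable. Put

$$\mathcal S_t=\{y\in Y:\ |g|\le t\text{ for some }g\in\nabla F(y)+\partial H(y)\}.$$

One dimension is saved by the following estimate, which is proved in the appendix.

**Lemma 4.** *For $t>0$ and $0<\delta\le1$, there is a subset of $\mathcal S_t$ with at most*

$$12n(6/\delta)^n\max(1,L/t)^{(n-1)/2}$$

*points such that every point of $\mathcal S_t$ is within $d$-distance $\delta t$ of it.*

*Proof of Theorem 2, part 1.* Consider the plan that builds $x^*$ and passes all random costs to the risk neutral agent. It has cost $J^*$ and is supported by $G(y^*)$ and the rents at $y^*$. In any market containing these $n+1$ securities, Lemma 1 gives

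$$S-J^*\le2\kappa\operatorname{err}(y). \tag{17}$$

Let $n=1$. Each $x_i^*$ minimizes $I_i(s)-s\,\mathbb E\pi(y^*)$. Suppose an equilibrium has $\pi(y)\ne\pi(y^*)$. If $y<y^*$, then $\pi(y)\ge\pi(y^*)$, and (15) gives $v_i(\pi(y))>\mathbb E\pi(y^*)$ for every investor. By (16), $x_i\ge x_i^*$ for all $i$, a contradiction. If $y>y^*$, then $v_i(\pi(y))\le\mathbb E\pi(y)<\mathbb E\pi(y^*)$, so $x_i\le x_i^*$ for all $i$, again a contradiction. Hence $\operatorname{err}(y)=0$ and the loss is zero.

Let $n\ge2$. We claim that every equilibrium satisfies

$$y\in\mathcal S_t\quad\text{whenever}\quad\sqrt n\,\kappa\operatorname{err}(y)\le t. \tag{18}$$

By (15), the hedged values of all investors in technology $k$ lie in the interval

$$[\mathbb E\pi_k(y)-\kappa\operatorname{err}(y),\ \mathbb E\pi_k(y)].$$

Their total supply at a common value $v$ is $\sum_{k(i)=k}\operatorname{argmin}_s\{I_i(s)-vs\}$. This is a nondecreasing, interval-valued map of $v$ with closed graph. By (16), $y_k$ lies between its least value at the left endpoint and its greatest value at the right endpoint. So $y_k$ is supplied at some common value $\bar v_k$ in the interval. This means $\bar v\in\partial H(y)$, and (18) follows because $\nabla F=-\mathbb E\pi$.

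Let $t$ run through $\varepsilon,2\varepsilon,\dots$, up to the first value that is at least $2\sqrt n\,\kappa L$. For each $t$, add to the market the rents at the points given by Lemma 4 with $\delta=1/(2\sqrt n\,\kappa)$. Summing a geometric series gives the stated dimension.

The inequality in (18) holds at the largest $t$. If it holds at level $t$, then $y\in\mathcal S_t$ and $\operatorname{err}(y)\le\delta t$, so it holds at level $t/2$. It therefore holds at $\varepsilon/2$, and (17) bounds the loss by $\varepsilon$. ∎

### 4.3. An economy that needs this many securities

The sites now lie on a curved hypersurface of capacities that just cover demand.

*Proof of Theorem 2, part 2.* We first work with $X_k=[0,2]e_k$ and a large Lipschitz constant $\Lambda$, and rescale at the end.

*Step 1: the economy.* Take $\lambda$ as in (7). The consumer is risk neutral, and investor $k$ uses $r_{\lambda,k/n}$. Define a linear map $R$ on $\mathbb R^n$ by

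$$(Rw)_k=(1-\lambda)\frac{w_1+\dots+w_n}n+\lambda\frac{w_1+\dots+w_k}k.$$

It is invertible, since $Rw$ determines the full sum and then each partial sum. Let $\bar w_l=(2l-1)/(2n)$ and $\mathcal B=\{w:|w-\bar w|_\infty\le1/(2n)\}$. Every $w\in\mathcal B$ satisfies $0\le w_1\le\dots\le w_n\le1$. The unit costs are

$$c_k=(R\bar w)_k=(1-\lambda)/2+\lambda k/(2n).$$

Fix positive $\gamma\le\lambda/80$ and $\delta$ such that $\|R^{-1}\|_\infty(3\gamma+n\delta)\le1/(2n)$.

Let $\chi(y)=1-\mathbf 1\cdot y+\gamma|y|^2/2$. Its tangent at $z$ is the affine function

$$h_z(y)=\chi(y)-\gamma|y-z|^2/2, \tag{19}$$

whose gradient is $-a(z)$, where $a(z)=\mathbf 1-\gamma z$.

The set $\{z\in(0,2)^n:\chi(z)=0,\ z_n>1/2\}$ is a nonempty smooth hypersurface. Fix a compact piece of it with nonempty relative interior. Put $\rho=\sqrt{2n/(\gamma\Lambda)}$, and choose in this piece $M\ge c'\rho^{-(n-1)}$ points $z^j$ with mutual distances at least $8\sqrt n\rho$. Let $z^{jl}=z^j+\rho e_l$. At all these points, the entries of $a$ lie in $[1-3\gamma,1]$.

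A scenario is a list of independent labels $\ell_1,\dots,\ell_M$, uniform on $\{1,\dots,n\}$. Define

$$\bar G=\max\big(0,\max_jh_{z^{j\ell_j}}\big),\qquad G(y)=\min_{y'}\Big\{\bar G(y')+\frac\Lambda2|y-y'|^2\Big\}.$$

As a Moreau envelope, $G$ is convex with a $\Lambda$-Lipschitz gradient, and $\pi(y)=\Lambda(y'-y)$ at the minimizer $y'$ [3, Chapter 12]. Also $0\le G\le\chi_+$. Since $\chi((1+2\gamma)e_1)\le0$, we have $J^*\le c_1+\gamma$.

*Step 2: the rents near a site.* Fix $j$ and $w\in\mathcal B$. We solve

$$h_{z^{jl}}(z^j+u)=w_l|a(z^{jl})|^2/\Lambda,\qquad l=1,\dots,n, \tag{20}$$

for $u$. With $a=a(z^j)$, these equations read $\gamma\rho u_l=q_l+a\cdot u$, where

$$q_l=w_l|a(z^{jl})|^2/\Lambda+\gamma\rho^2/2\in[0,\gamma\rho^2].$$

They have a unique solution, for which

$$a\cdot u=-\frac{a\cdot q}{a\cdot\mathbf 1-\gamma\rho}\in[-2\gamma\rho^2,0].$$

Hence $|u|_\infty\le2\rho$. The point $y(w)=z^j+u$ is affine in $w$, and it lies in $Y$ for large $\Lambda$.

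Suppose $\ell_j=l$, and put $y'=y(w)+w_la(z^{jl})/\Lambda$. By (20), $h_{z^{jl}}(y')=0$. Since $|y'-z^j|_\infty\le3\rho$, no point $z^{j'l'}$ with $j'\ne j$ is closer to $y'$ than $z^{jl}$ is. By (19), both $0$ and $h_{z^{jl}}$ attain the maximum that defines $\bar G(y')$. Therefore $-w_la(z^{jl})\in\partial\bar G(y')$, and $y'$ is the minimizer that defines $G(y(w))$.

It follows that $\pi(y(w))=w_la(z^{jl})$ when $\ell_j=l$. In particular,

$$|\pi_k(y(w))-w_{\ell_j}|\le3\gamma\quad\text{in every scenario}. \tag{21}$$

*Step 3: a site where hedging hardly helps.* Let $\dim\mathcal W\le\theta M$, with $\theta$ small. Put $Q_{jk}=(n/k)1_{\{\ell_j\le k\}}$. Lemma 3, applied to $(Q_{jk}-1)/n$ for each $k$, gives an index $j$ such that

$$\mathbb E[(Q_{jk}-1)\tau(W)]\le n\delta\quad\text{for all }k\text{ and all }W\in\mathcal W^+.$$

Let $p=w_{\ell_j}$ and $f(v)=v+(n/k)(-p-v)_+$. For $W\in\mathcal W$, the minimization formula for CVaR gives some $W'\in\mathcal W^+$ with

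$$\mathbb EW+\mathrm{CVaR}_{k/n}(-p-W)=\mathbb Ef(W').$$

In each scenario, $f$ is convex and is minimized at $-p\in[-1,0]$. Hence

$$f(W')\ge f(\tau(W'))\ge-Q_{jk}\,p-(Q_{jk}-1)\tau(W').$$

This shows $v_k(p)\le(Rw)_k+n\delta$. Taking $W=0$ in (14) shows $v_k(p)\ge(Rw)_k$. By (21), the continuous function $V_k(w)=v_k(\pi_k(y(w)))$ therefore satisfies

$$|V_k(w)-(Rw)_k|\le3\gamma+n\delta.$$

*Step 4: the equilibrium.* The map $w\mapsto\bar w+R^{-1}(Rw-V(w))$ sends $\mathcal B$ into itself. At a Brouwer fixed point, $V_k(w)=c_k$ for all $k$. By (16), $y(w)$ is an equilibrium capacity.

We have $\mathbf 1\cdot z^j\ge1$, $z^j_n>1/2$, $c_k\le1/2$, and $c_n-c_1\ge\lambda/4$. So, for large $\Lambda$,

$$J(y(w))-J^*\ge\lambda/8-n\rho-\gamma\ge\lambda/10.$$

Finally, measure capacity in units of $2n$ and multiply all costs by $20\varepsilon/\lambda$. The gap becomes at least $2\varepsilon$, and the Lipschitz constant becomes $80n^2\Lambda\varepsilon/\lambda$. Choose $\Lambda$ to make this equal to $L$. Then $M$ is at least a constant multiple of $(L/\varepsilon)^{(n-1)/2}$. ∎

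## 5. When every security is needed

The upper bounds above grow with $L$. Our last result shows that, without a bound on $L$, the count $K-1$ cannot be reduced even by one. It needs only a single commodity with linear demand, a firm technology, and an intermittent one.

**Theorem 3.** *Let $K\ge2$, $0<\lambda\le1$, and $R>1$ with $R(1-\lambda)<1$. There is an elementary economy with two technologies, $K$ equally likely scenarios, and $J^*>0$, in which investor 2 uses $r_{\lambda,1/2}$ and the other agents are risk neutral, such that*

1. *every equilibrium of the complete market has cost $J^*$;*
2. *every market with $\mathcal W^+\ne\mathbb R^K$ has an equilibrium with $S\ge J(x)\ge RJ^*$.*

*For $\lambda=1$ the factor $R$ is arbitrary.*

*Proof.* Take $X_k=[0,2]e_k$, $c_1=1$, and $c_2\in(1-\lambda,1/R)$. Choose $\delta\in(0,1/4)$ with $(1-2\delta)(1-\delta)\ge Rc_2$. For $\omega=1,\dots,K$ put

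$$t_\omega=\omega\delta/K,\qquad a_\omega=1-t_\omega,\qquad b_\omega=1-t_\omega^2/2.$$

With $\Lambda=2K^3/\delta^2$, let

$$G_\omega(y)=\tfrac\Lambda2(b_\omega-y_1-a_\omega y_2)_+^2.$$

The spot price is $p_\omega=\Lambda(b_\omega-y_1-a_\omega y_2)_+$, and the rents are $\pi_\omega=(p_\omega,a_\omega p_\omega)$. The capacity $(0,1/(1-\delta))$ covers all demand, so $0<J^*\le c_2/(1-\delta)$. Part 1 was noted after Lemma 1.

For $y_2=s\in[0,\delta]$, let $y_1(s)$ be the unique solution of $\mathbb Ep=1$. It is continuous in $s$, and investor 1 breaks even there. Since $\sum_\omega p_\omega=K$, the largest shortfall $b_\omega-y_1-a_\omega s$ lies in $(0,\delta^2/(2K^2)]$. Hence $1-2\delta\le y_1(s)\le1$.

Moreover,

$$b_\omega-a_\omega s=1-s+s^2/2-(s-t_\omega)^2/2.$$

At $s=t_j$, the shortfall in scenario $j$ exceeds every other by at least $\delta^2/(2K^2)$. The price is then $K$ in scenario $j$ and zero elsewhere.

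Suppose $\mathcal W^+\ne\mathbb R^K$. Choose $U\ne0$ orthogonal to $\mathcal W^+$, scaled so that $|U|\le1$ and $U_j=-1$ for some $j$. The density $\Pi=1+\lambda U$ lies in $\mathcal D_2$, and $\mathbb E_\Pi$ agrees with $\mathbb E$ on $\mathcal W$. So $v_2\le\mathbb E_\Pi$. The continuous function $V(s)=v_2(\pi_2(y_1(s),s))$ therefore satisfies

$$V(t_j)\le(1-\lambda)a_j<c_2.$$

Let $s$ be the least point of $[0,t_j]$ with $V(s)\le c_2$. Either $s=0$ or $V(s)=c_2$, and in both cases $s$ solves (16). Thus $(y_1(s),s)$ is an equilibrium capacity, and its value of $J$ is at least $1-2\delta\ge RJ^*$. ∎

*Remark 2.* Suppose the intermittent technology enters gradually from zero for as long as it is profitable, while firm capacity adjusts to break even. Then entry stops at exactly the equilibrium just constructed. On the way to the optimum, scarcity moves through all $K$ scenarios, and every incomplete market leaves one of them too poorly hedged. Yet an efficient equilibrium of this three-agent economy uses at most two independent trades.

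## Appendix A

*Proof of Lemma 3.* Choose any $W_1,\dots,W_M\in\mathcal W^+$ and expand them in a basis of $\mathcal W^+$. This shows that all the vectors $(W_j(\omega)-t)_{j=1}^M$, for $\omega\in\Omega$ and $t\in\mathbb R$, lie in one subspace of $\mathbb R^M$. Its dimension is at most $m:=\dim\mathcal W+2\le3\theta M$. Assume $3\theta\le1$.

Let $\Sigma\subset\{-1,1\}^M$ be the set of sign vectors of this subspace, with $\operatorname{sgn}0=-1$. Its Vapnik–Chervonenkis dimension is at most $m$, so Sauer's lemma gives $|\Sigma|\le(eM/m)^m$. Hoeffding's lemma gives

$$\mathbb E\max_{s\in\Sigma}\sum_js_jU_j\le\sqrt{2M\log|\Sigma|}.$$

See [5, Chapters 2–4] for these standard facts. Since $\tau(v)=\frac12\int_{-1}^1\operatorname{sgn}(v-t)\,dt$, we have $\sum_jU_j\tau(W_j)\le\max_{s\in\Sigma}\sum_js_jU_j$ in every scenario. Therefore

$$\frac1M\sum_j\mathbb E[U_j\tau(W_j)]\le\sqrt{6\theta\log\frac{e}{3\theta}},$$

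which is at most $\delta$ for small $\theta$. ∎

*Proof of Lemma 4.* Put $\Lambda=\max(1,L/t)$. Dividing all costs by $t$, we may assume that $t=1$ and that the gradients are $\Lambda$-Lipschitz.

Let $p$ be the proximal map of $F+H$, so that $y=p(z)$ exactly when $z-y\in\nabla F(y)+\partial H(y)$. The map $p$ is the gradient of a convex function $\Psi$, and both $p$ and $z\mapsto z-p(z)$ are nonexpansive [3, Chapter 12]. For $y=p(z)$ and $y'=p(z')$, monotonicity of $\partial H$ gives

$$(\nabla F(y')-\nabla F(y))\cdot(y'-y)\le\big((z'-y')-(z-y)\big)\cdot(y'-y). \tag{22}$$

The right side is at most $|z'-z|^2/4$. By (4),

$$d(p(z),p(z'))\le\tfrac12\sqrt\Lambda\,|z-z'|. \tag{23}$$

In at least one direction, the factor $\sqrt\Lambda$ is not needed.

*Claim. For every $z$ and $\eta>0$ there is $z'$ with $|z'-z|=\eta$ and $d(p(z),p(z'))\le3n\eta$.*

Put $y=p(z)$. Let $z'$ minimize $|p(z')-y|$ on the sphere $|z'-z|=\eta$, and write $y'=p(z')$ and $\varrho=|y'-y|$. We may assume $\varrho>0$.

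Let $|y''-y|<\varrho$, and let $z''$ minimize $\Psi(z'')-y''\cdot z''$ on the ball $|z''-z|\le\eta$. Then

$$y''-y=(p(z'')-y)+\nu(z''-z),$$

where $\nu\ge0$, and $\nu>0$ only if $z''$ is on the sphere. In that case monotonicity of $p$ would give $|y''-y|\ge|p(z'')-y|\ge\varrho$. Hence $\nu=0$ and $y''=p(z'')$.

By compactness, every $y''$ with $|y''-y|\le\varrho$ is the image under $p$ of a point within $\eta$ of $z$. For such $y''$, (22) gives

$$B(y'',y)\le(\nabla F(y'')-\nabla F(y))\cdot(y''-y)\le\eta\varrho. \tag{24}$$

Let $q=\nabla G(y')-\nabla G(y)$. Identity (3) gives $q\cdot(y''-y)\le\beta(y'',y)+q\cdot(y'-y)$. Taking $y''=y\pm\varrho e_k$, we obtain

$$\varrho|q_k|\le\beta(y+\varrho e_k,y)+\beta(y-\varrho e_k,y)+q\cdot(y'-y).$$

By (24), each term on the right has expectation at most $\eta\varrho$. Summing over $k$ proves the claim.

Now put $\eta_0=\delta/(12n)$ and $s=\delta/(2\sqrt\Lambda)$. Each $y\in\mathcal S_1$ equals $p(z)$ for some $z$ with $|z|\le2$. Take $z$ itself and the points given by the claim for the radii $2s,4s,\dots$ not exceeding $\eta_0$. The open balls of radius $s$ about these points are disjoint, number at least $\eta_0/(2s)$, and lie in the ball of radius $3$ about the origin. By the claim and (23), $d(y,p(\cdot))\le\delta/2$ on each of them.

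Points of $\mathcal S_1$ whose mutual $d$-distances exceed $\delta$ therefore give disjoint families of balls. Comparing volumes, the number of such points is at most

$$\frac{2\cdot3^n}{\eta_0s^{n-1}}=12n(6/\delta)^n\Lambda^{(n-1)/2}.$$

A maximal set of such points is the required subset. ∎
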